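\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\cM}{\mathcal M}
\begin{document}

\title{\textbf{Phase Resetting, Drift and Fractional Diffusion in Spiking Neural Networks with Heavy-Tailed Interspike Intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collective rhythm is usually summarized by a phase that is reset by brief inputs, that every nearby state inherits, and that diffuses in a finite network. We show that the tail of the interspike interval distribution decides which of these properties hold. We consider all-to-all networks of renewal neurons with a smooth escape rate and an exponential synapse, near a linearly stable rhythm, with intervals longer than $r$ having probability of order $r^{-\alpha}$. For every $\alpha>1$ we prove that the adjoint method gives the macroscopic phase-resetting curve. The adjoint solution is periodic only up to a drift $\gamma$, which equals the sensitivity of the frequency to the synaptic strength. If $\gamma\neq0$, nearby states of finite mean age have an asymptotic phase if and only if $\alpha>2$, that is, when the intervals have finite variance. If $\gamma\ne0$ and $1<\alpha<2$, the rescaled phase of $N$ neurons started on the rhythm converges to a fractional Brownian motion of Hurst index $(3-\alpha)/2$, and coherence is lost at times of order $N^{1/(3-\alpha)}$. All constants are explicit in terms of the rhythm and its adjoint, and every regime occurs in an excitatory network.
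\end{abstract}

\vspace{1cm}

Since the work of Winfree \cite{winfree}, biological rhythms have been described by a single phase variable. Three facts support this description. A weak pulse shifts the rhythm by an amount given by the phase-resetting curve (PRC). Every state close to the cycle converges to a time shift of it, so that a neighborhood of the cycle is foliated by isochrons \cite{guck}. Finally, in a population of $N$ noisy units the phase performs a Brownian motion and the rhythm stays coherent for a time of order $N$. The last fact has been proved for mean-field rotators \cite{BGP} and for a class of interacting diffusions \cite{LP}. Those proofs rely on exponential attraction to the cycle.

For spiking networks, Dumont, P\'erez-Cervera and Gutkin \cite{DPG} derived an adjoint system for the refractory density equation and checked numerically that it predicts the macroscopic PRC. Their aim was a phase reduction for generic networks that relates the properties of single cells to those of the rhythm. The derivation is formal, and it discards a boundary term at infinite age. This term describes neurons that have been silent for a long time. Such neurons can be numerous: power-law interspike intervals have been reported in cortex \cite{tsubo}, and they are a standard model of fractal spike trains \cite{LT}. With a power-law tail the network has no spectral gap, and none of the three facts can be taken for granted.

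In this letter we build a phase reduction that needs no spectral gap. The first fact survives whenever the mean interval is finite. The other two generally break down when the variance of the intervals becomes infinite, and we find the laws that replace them.

Consider $N$ neurons. A neuron of age $r$, the time since its last spike, fires at rate $S(h(t),r)$ and its age is then reset to zero. The common input is
\begin{equation}\label{syn}
h(t)=I_{ext}+I(t)+p(t),\qquad \tau I'=-I+JA .
\end{equation}
Here $I_{ext}$ is constant, $\tau>0$, $J\neq0$, $p$ is a perturbation, and $A$ is the sum of the spike trains divided by $N$. For $N=\infty$ the age density obeys the refractory density equation \cite{gerstner,chev}
\begin{equation}\label{rde}
\partial_tq+\partial_rq=-S(h(t),r)q,\qquad q(t,0)=A(t)=\int_0^\infty S(h(t),r)q(t,r)\,dr .
\end{equation}
A \emph{rhythm} is a smooth $T$-periodic solution $(q_o,I_o)$ with $p=0$, unit mass and non-constant $I_o$. We write $A_o$ and $h_o$ for its activity and input, $S_o(t,r)=S(h_o(t),r)$, $\omega=2\pi/T$ and $\jb r=1+|r|$. A bar denotes the mean over a period. A kick of size $\varepsilon$ to the synaptic current at time $0$ is the same as the input $p=\varepsilon e^{-t/\tau}$, so we always take $I(0)=I_o(0)$.

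The escape rate $S$ is smooth, bounded and nonnegative. Uniformly for $h$ in a neighborhood of the range of $h_o$, it satisfies one of the following conditions.
\begin{itemize}
\item[(E)] \emph{Exponential tail.} For large $r$, $S$ is bounded below by a positive constant. Each $\partial_h^jS$ is bounded, and $|\partial_h^j\partial_r^kS|\le C_{jk}\jb r^{-1-k}$ for $k\ge1$. We set $\alpha=\infty$.
\item[(P)] \emph{Power-law tail.} We have $|\partial_h^j\partial_r^kS|\le C_{jk}\jb r^{-1-k}$ for all $j,k\geq 0$, and $S(h,r)=s_\infty(h)/r+O(r^{-2})$ with $s_\infty>0$. We set $\alpha=\overline{s_\infty(h_o)}$.
\end{itemize}
The example of \cite{DPG} is of class (E) once its corner at the refractory period is rounded and large inputs are truncated. The survival function is
\[
F(t,s)=\exp\Big(-\int_s^tS(h(v),v-s)\,dv\Big),
\]
and $F_o$ denotes its value on the rhythm. In class (P), each neuron starts intervals longer than $r$ at the mean rate
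\begin{equation}\label{kappa}
\overline{A_o(\cdot)F_o(\cdot+r,\cdot)}\sim\kappa\, r^{-\alpha},\qquad \kappa>0,
\end{equation}
see the supplementary information (SI). A rhythm can exist only if $\alpha>1$, and the intervals have finite variance exactly when $\alpha>2$.

To define stability, linearize the conservation law $\int_{-\infty}^tF(t,s)A(s)\,ds=1$ with $I=I_o+y$ and $JA=I+\tau I'$. This gives
\begin{equation}\label{lin}
\cL y(t):=\frac\tau Jy(t)+\int_{-\infty}^tK(t,s)y(s)\,ds=0,\qquad K=\frac{F_o-\tau\partial_sF_o}{J}-K_h,
\end{equation}
where
\[
K_h(t,v)=\int_{-\infty}^v\partial_hS(h_o(v),v-s)F_o(t,s)A_o(s)\,ds .
\]
We call the rhythm \emph{linearly stable} if it satisfies the usual Floquet condition. Among the functions $e^{\lambda t}f(t)$, with $\operatorname{Re}\lambda\geq0$ and $f$ continuous and $T$-periodic, only the multiples of $I_o'$ solve \eqref{lin}, and no function $tI_o'(t)+f(t)$ solves it. In the last case the integral is improper.

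Since isochrons may not exist, we read the phase from the synaptic current with a phase-locked loop:
\begin{equation}\label{pll}
\theta'=1+I_o'(\theta)\,u,\qquad u(t)=I(t)-I_o(\theta(t)),\qquad\theta(0)=0 .
\end{equation}
The phase is measured in units of time. In each theorem below the network is shown to be close to the rhythm at phase $\theta(t)$, so the conclusions do not depend on this particular choice.

With $W(t,r)=Z_q(t,0)-Z_q(t,r)+(J/\tau)Z_I(t)$, the adjoint system of \cite{DPG} and its normalization read
\begin{gather}
(\partial_t+\partial_r)Z_q=-S_oW,\qquad \frac{Z_I}{\tau}-Z_I'=Z_h:=\int_0^\infty W\,\partial_hS(h_o,r)\,q_o\,dr,\label{adj}\\
\lim_{R\to\infty}\int_0^RZ_q\,\partial_tq_o\,dr+Z_I\,I_o'=1 .\label{norm}
\end{gather}

\begin{theorem}[Phase resetting]\label{t1}
Consider a linearly stable rhythm of class \emph{(E)} or \emph{(P)}.
\begin{itemize}
\item[(a)] The system \eqref{adj}--\eqref{norm} has a $C^1$ solution for which $Z_I$ and $W$ are $T$-periodic and $|W|\le C\jb r$. It is unique up to a constant added to $Z_q$.
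\item[(b)] The rhythm can be continued in $J$, and
\[
Z_q(t+T,r)=Z_q(t,r)-\gamma T,\qquad \gamma=\frac J\tau\,\overline{Z_IA_o}=\frac J\omega\frac{\partial\omega}{\partial J}.
\]
\item[(c)] After a small kick $\varepsilon$ at phase $0$, the solution of \eqref{syn}--\eqref{rde} converges to a time shift of the rhythm, and $\lim_{t\to\infty}(\theta(t)-t)=\varepsilon Z_I(0)+O(\varepsilon^2)$.
\end{itemize}
\end{theorem}

The origin of time is arbitrary, so $Z_I$ is the macroscopic PRC, as proposed in \cite{DPG}. Part (b) corrects one point of that paper, where the whole adjoint solution is taken to be periodic. This is possible only if $\gamma=0$, which never happens for a nonzero PRC of constant sign. The drift has no effect on $Z_I$. It has a simple meaning, however: changing the number of participating neurons by a small fraction changes the frequency by $\gamma$ times that fraction. For heavy tails this number controls the long-time behavior.

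\begin{theorem}[Phase drift]\label{t2}
Consider a linearly stable rhythm of class \emph{(P)}. Let $q(0,\cdot)$ be a probability density, let $p=\varepsilon e^{-t/\tau}$, and suppose that $\|q(0,\cdot)-q_o(0,\cdot)\|_{L^1}+|\varepsilon|$ is small enough. Then
\[
|I(t)-I_o(\theta(t))|+\|q(t,\cdot)-q_o(\theta(t),\cdot)\|_{L^1}\longrightarrow0 .
\]
If moreover $\int r\,q(0,r)\,dr<\infty$, then $\theta(t)-t$ converges when $\alpha>2$, whereas
\[
\theta(t)-t=\begin{cases}\gamma\kappa\log t+O(1),&\alpha=2,\\[4pt]
\dfrac{\gamma\kappa}{(\alpha-1)(2-\alpha)}\,t^{2-\alpha}+o(t^{2-\alpha}),&1<\alpha<2 .\end{cases}
\]
\end{theorem}

For $\alpha\le2$ and $\gamma\neq0$, the rhythm is therefore attracting and has a PRC, yet a dense set of nearby states slips by infinitely many cycles and lies on no isochron. Pulses escape this fate because they leave the tail of the age distribution almost unchanged.

We now return to the finite network. Define
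\[
(H,\ \Sigma_L,\ D)=\begin{cases}
\Big(\dfrac{3-\alpha}2,\ \ L^{3-\alpha},\ \ \dfrac{2\gamma^2\kappa}{(\alpha-1)(2-\alpha)(3-\alpha)}\Big),&1<\alpha<2,\\[10pt]
\big(\tfrac12,\ \ L\log L,\ \ 2\gamma^2\kappa\big),&\alpha=2,\\[6pt]
\Big(\tfrac12,\ \ L,\ \ \overline{\int_0^\infty S_oW^2q_o\,dr}\Big),&\alpha>2 .
\end{cases}
\]
Let $\mathsf B_H$ be fractional Brownian motion, the centered Gaussian process with covariance $\frac12(x_1^{2H}+x_2^{2H}-|x_1-x_2|^{2H})$.

\begin{theorem}[Fractional phase diffusion]\label{t3}
Consider a linearly stable rhythm of class \emph{(P)}. Take $N$ neurons with independent initial ages of density $q_o(0,\cdot)$, and a predictable input with $|p|\le N^{-1/2}$. With probability tending to one,
\[
\sup_{t\le N}|I(t)-I_o(\theta(t))|\le CN^{-1/2}\log^3N .
\]
Fix $\beta>0$ and let $L=L_N$ satisfy $N^\beta\le L\le N^{1-\beta}$. Then, as processes in $x\geq0$,
\[
\sqrt{\frac N{\Sigma_L}}\left(\theta(Lx)-Lx-\int_0^{Lx}Z_h(\theta(t))\,p(t)\,dt\right)\Longrightarrow\sqrt D\;\mathsf B_H(x)
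\]
in finite-dimensional distributions. For $\alpha<2$ the convergence holds in law in $C([0,\infty))$.
\end{theorem}

For $1<\alpha<2$ we may choose $L=N^{1/(3-\alpha)}$. Without input this gives
\begin{equation}\label{coh}
\mathbb E\,e^{i\omega(\theta(t)-t)}\longrightarrow\exp\big(-\tfrac12\omega^2D\,x^{3-\alpha}\big),\qquad t=xN^{1/(3-\alpha)} .
\end{equation}
When $\gamma\ne0$, the coherence time is thus a power of $N$ that can take any exponent between $1/2$ and $1$. The loss of coherence is not exponential in time, and the increments of the phase have long-range correlations. No bifurcation or critical point is involved. The exponent comes from the single cell and the amplitude from the PRC.

These regimes can be reached from any stable rhythm of class (E) by changing the neuron only at ages that it almost never attains. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

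\begin{theorem}[Examples]\label{t4}
\emph{(a)} Let $S$ have a linearly stable rhythm of class \emph{(E)}, and let $\alpha>1$. For all large $R$, the escape rate
\[
S_R(h,r)=\chi(r/R)\,S(h,r)+(1-\chi(r/R))\,\alpha/r
\]
has a linearly stable rhythm of class \emph{(P)} with exponent $\alpha$. As $R\to\infty$, its period, activity, PRC and drift $\gamma$ converge to those of the original rhythm.

\emph{(b)} There is an excitatory network ($J>0$) with a linearly stable rhythm of class \emph{(E)} and $\gamma\neq0$. Hence for every $\alpha>1$ there is an excitatory network satisfying the hypotheses of Theorems \ref{t2} and \ref{t3} with $\gamma\ne0$.
\end{theorem}

The proofs start from an exact identity: the finite network solves the mean-field conservation law with a fluctuating total mass $1+\eta(t)$. Fluctuations of this mass also play a central role in the mesoscopic equations of \cite{SDG,SLS}. We take the phase as the independent variable. The equation then becomes invertible in the uniform norm, even without a gap, and on average the phase advances at speed $1+\gamma\eta$. Long silences give $\eta$ a long memory, and the phase integrates it.

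For \emph{independent} sources with heavy-tailed on and off periods, convergence to fractional Brownian motion is classical \cite{TWS,MRRS}, with the same index $H$. Here the neurons interact at order one, and the limit describes an order-one displacement along their collective cycle. Fractional limits are also known for nearly critical linear Hawkes processes \cite{JR}, and unusual size dependence of coherence has been found numerically in ensembles of oscillators and attributed to collective chaos \cite{PBI}. Attracting cycles without asymptotic phase occur in the plane when the cycle is not hyperbolic \cite{CL}. To our knowledge, neither the variance threshold of Theorem \ref{t2} nor a fractional law for the phase of a mean-field rhythm has been established before.

In summary, the macroscopic PRC is robust to the tail of the interspike intervals, whereas isochrons and Brownian phase diffusion are not. Theorems \ref{t1}--\ref{t3} assume linear stability, and we do not verify it for the parameter values of \cite{DPG}. Theorem \ref{t3} stops short of times of order $N$, so it describes the full loss of coherence only for $\alpha<2$. Whether a given circuit lies in that range is an experimental question. Formula \eqref{coh} offers a test, since $\alpha$, $\kappa$ and $\gamma$ can be measured independently of the coherence.

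\appendix
\newpage
\noindent\textbf{\huge Supplementary Information}\\

Throughout, $a$ is a fixed number with $1<a<\alpha$, and $k(x)=\jb x^{-a}\mathbf 1_{x\ge0}$. We often use $k*k\le Ck$. Constants may depend on $a$, on $S$ and on the rhythm. A kernel and its integral operator share a name, and a star denotes the transpose, so that $K^*f(s)=\int_s^\infty f(t)K(t,s)\,dt$.

\section{Periodic State}\label{sA}

Along characteristics, $q_o(t,r)=A_o(t-r)F_o(t,t-r)$. We have $A_o>0$, because $q_o(t,\cdot)$ has mass at arbitrarily large ages, where $S>0$. In class (P), write
\[
S(h_o(s+r),r)=\frac\alpha r+\frac{s_\infty(h_o(s+r))-\alpha}r+O(r^{-2}).
\]
The numerator of the second term has a bounded primitive. An integration by parts gives a continuous, positive, periodic function $\ell$ such that
\begin{equation}\label{tail}
F_o(s+r,s)=\ell(s)\,r^{-\alpha}\big(1+O(1/r)\big).
\end{equation}
This proves \eqref{kappa} with $\kappa=\overline{A_o\ell}$. Since the mass is finite, $\alpha>1$.

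The probability that a neuron of age $r$ at phase $\theta$ stays silent for a further time $y$ is
\[
G(\theta,r,y)=\frac{F_o(\theta+y,\theta-r)}{F_o(\theta,\theta-r)}=\exp\Big(-\int_0^yS_o(\theta+z,r+z)\,dz\Big).
\]
In class (E), $G\le Ce^{-cy}$. In class (P), \eqref{tail} and the bounds on $S$ give
\begin{equation}\label{G}
G\le C\Big(\frac{\jb r}{\jb{r+y}}\Big)^{\alpha},\qquad |\partial_r^jG|\le \frac{CG}{\jb r^{j}}\ \ (j\le2),\qquad
G=\Big(\frac r{r+y}\Big)^\alpha\big(1+O(1/r)\big)\ \ (r\ge1).
\end{equation}

\section{The Mass Equation}\label{sB}

Take a solution of the mean-field equation or a path of the finite network. For negative times set $I=I_o$, $A=A_o$, $p=0$ and $\theta(t)=t$. Define the measure
\begin{equation}\label{nu}
\nu_t=\int_{-\infty}^tF(t,s)\,\delta_{t-s}\,A(ds),\qquad \eta(t)=\nu_t([0,\infty))-1 .
\end{equation}
Thus $\nu_t$ is the age distribution predicted from the past activity. We write $(\nu,\Phi)$ for the integral of $\Phi$ against a measure $\nu$.

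As long as $u$ is small we can use $\theta$ as the independent variable. We then regard $u$, $p$ and $\eta$ as functions of $\theta$ and put
\begin{equation}\label{w}
w=\frac{dt}{d\theta}-1=\frac1{1+I_o'u}-1 .
\end{equation}
The age is $\rho(\theta,\sigma)=\int_\sigma^\theta(1+w)$, and the survival function is $F=e^{-\Lambda}$ with
\[
\Lambda(\theta,\sigma)=\int_\sigma^\theta S\big(h_o(v)+u(v)+p(v),\rho(v,\sigma)\big)(1+w(v))\,dv .
\]
We have $\partial_\sigma F=BF$, where, with the same arguments under the integral,
\[
B(\theta,\sigma)=(1+w(\sigma))\Big[S\big((h_o+u+p)(\sigma),0\big)+\int_\sigma^\theta\partial_rS\,(1+w(v))\,dv\Big].
\]
By \eqref{syn}, $J$ times the activity measure equals $[JA_o+u+w(I_o+u)]\,d\sigma+\tau\,du$. Integrating the last term by parts gives the exact equation
\begin{equation}\label{mass}
1+\eta=\cM[u,p,w]:=\frac\tau Ju(\theta)+\int_{-\infty}^\theta F\Big[A_o+\frac{u+w(I_o+u)-\tau Bu}J\Big]d\sigma .
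\end{equation}
The right-hand side makes sense for any small bounded functions $u,p,w$ on the line, whether or not they satisfy \eqref{w}.

\begin{lemma}\label{l1}
There is $\delta>0$ such that the following holds when $d:=|u|+|p|+|w|\le\delta$.
\begin{itemize}
\item[(i)] The map $\cM$ is $C^1$ in the uniform norm, with bounded second directional derivatives, and
\[
\cM=1+\cL u-K_hp+Qw+O(k*d^2),\qquad |K(t,s)|+|K_h(t,s)|+|Q(t,s)|\le Ck(t-s).
\]
The kernel $Q$ is given by
\begin{equation}\label{Q}
Q(t,v)=\int_{-\infty}^vK(t,s)I_o'(s)\,ds,\qquad Q(t,t)=-\frac\tau JI_o'(t).
\end{equation}
\item[(ii)] In class \emph{(P)}, with $\Lambda_o$ the value of $\Lambda$ on the rhythm and $\sigma\le v\le\theta$,
\begin{equation}\label{Lam}
|\Lambda-\Lambda_o|(\theta,\sigma)\le C\int_\sigma^\theta\frac{d(v')}{\jb{v'-\sigma}}\,dv',\qquad
\frac{F(\theta,\sigma)}{F(v,\sigma)}\le C\Big(\frac{\jb{v-\sigma}}{\jb{\theta-\sigma}}\Big)^{a}.
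\end{equation}
\item[(iii)] If $0\le b<a-1$ and $|\Phi|+\jb r|\Phi'|\le\jb r^b$, then
\[
\big|(\nu_t-q_o(\theta,\cdot),\Phi)\big|\le C|u(\theta)|+C\int_{-\infty}^\theta\jb{\theta-\sigma}^{b-a}d(\sigma)\,d\sigma .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider class (P). Differentiate $n=1$ or $2$ times, at a point of the ball, in a direction whose components have absolute values summing to $g$. We have $\rho(v,\sigma)\asymp v-\sigma$, and the derivative of $\rho$ is at most $\int_\sigma^vg$. By (P) and Jensen's inequality, the $n$th derivative of the integrand of $\Lambda$ is at most
\[
\frac C{\jb{v-\sigma}}\Big(g(v)^n+\frac1{\jb{v-\sigma}}\int_\sigma^vg^n\Big).
\]
Put $\Delta_n=\int_\sigma^\theta g(v)^n\jb{v-\sigma}^{-1}dv$. Exchanging the integrals gives $|\Lambda^{(n)}|\le C\Delta_n$. In the same way $|B|\le C$ and $|B^{(n)}|\le C(g(\sigma)^n+\Delta_n)$. Integrating the first derivative from the origin, with $g=d$, gives the first bound in \eqref{Lam}. It also shows that the integrand of $\Lambda$ changes by at most $C\delta/\jb{v-\sigma}$. With \eqref{G} this gives the second bound, with exponent $\alpha-C\delta>a$.

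Now $\Delta_1^2\le\Delta_2\log\jb{\theta-\sigma}$. So for some $a'>a$, the $n$th derivative of the integrand in \eqref{mass} is at most
\begin{equation}\label{integrand}
C\jb{\theta-\sigma}^{-a'}\big(g(\sigma)^n+\Delta_n\big).
\end{equation}
Since $\int_{-\infty}^v\jb{\theta-\sigma}^{-a'}\jb{v-\sigma}^{-1}d\sigma\le Ck(\theta-v)$, the integral of \eqref{integrand} is at most $Ck*g^n$. In class (E) the same computation holds with extra powers of $\jb{\theta-\sigma}$, and these are absorbed by $F\le Ce^{-c(\theta-\sigma)}$.

At the origin the derivatives in $u$ and $p$ are $\cL$ and $-K_h$. Call $Q$ the kernel of the derivative in $w$. Taylor's formula gives the expansion in (i), and the case $n=1$ gives the kernel bounds. To identify $Q$, describe the unperturbed rhythm in the variable $\theta$ defined by $t=\theta-\epsilon\psi(\theta)$, with $\psi$ and $\psi'$ bounded and continuous. Then $u=I_o(\cdot-\epsilon\psi)-I_o$, $w=-\epsilon\psi'$ and $\cM=1$. Differentiating in $\epsilon$ gives
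\begin{equation}\label{gauge}
\cL(\psi I_o')+Q\psi'=0 .
\end{equation}
Taking for $\psi$ approximations of a step, and then a constant, gives \eqref{Q}.

For (iii), insert $\Phi(\rho)$ before integrating by parts. The local term in \eqref{mass} is multiplied by $\Phi(0)$, the integrand is multiplied by $\Phi(\rho)$, and a new term $(\tau/J)\int\Phi'(\rho)(1+w)Fu\,d\sigma$ appears. With $g=d$ we have $|\Phi(\rho)-\Phi(\theta-\sigma)|\le C\jb{\theta-\sigma}^b\Delta_1$. So \eqref{integrand} applies with $n=1$ and $a'-b$ in place of $a'$.
\end{proof}

By \eqref{Q}, identity \eqref{gauge} is an integration by parts. Since $|s\,Q(t,s)|\to0$ as $s\to-\infty$, it extends to every $C^1$ function $\psi$ whose derivative is bounded on left half-lines. In particular, the improper integral in the definition of stability converges.

\section{Stability Analysis}\label{sC}

By \eqref{w}, $w=-I_o'u+O(u^2)$. The relevant linear operator is therefore
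\[
\tL u=\cL u-Q(I_o'u).
\]
By \eqref{gauge}, $\tL u=\cL(u+\psi I_o')$ whenever $\psi'=I_o'u$. We say that a continuous function is of \emph{Floquet type} if $u(t+T)=z^{-1}u(t)$ for some complex $z$ with $0<|z|\le1$.

\begin{lemma}\label{l2}
The rhythm is linearly stable if and only if $\tL u=0$ has no nonzero solution of Floquet type. In that case $\tL^{-1}=(J/\tau)\mathrm{Id}+\mathcal R$, where $|\mathcal R(t,s)|\le Ck(t-s)$ and $\mathcal R(t+T,s+T)=\mathcal R(t,s)$.
\end{lemma}

\begin{proof}
Assume stability, and let $\tL u=0$ with $u$ of Floquet type. Choose a primitive $\psi$ of $I_o'u$. If $z\ne1$ we can take it of the same type, and if $z=1$ it is linear plus periodic. Then $y=u+\psi I_o'$ solves \eqref{lin}, so $y=cI_o'$. Hence $(\psi-c)'=-I_o'^2(\psi-c)$. Nonzero solutions of this equation grow exponentially as $t\to-\infty$, so $\psi=c$ and $u=0$.

Conversely, let $y$ solve \eqref{lin} and have one of the two forms in the definition of stability. Let $\psi$ be the solution of $\psi'+I_o'^2\psi=I_o'y$ that grows at most linearly at $-\infty$. It is of the same Floquet type as $y$, or, if $y=tI_o'+f$, equal to $t$ plus a periodic function. Then $u=y-\psi I_o'$ is of Floquet type, $\psi'=I_o'u$ and $\tL u=0$. If this forces $u=0$, then $\psi$ is constant and $y$ is a multiple of $I_o'$.

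For the inverse, cut the line into periods. Then $\tL$ is the convolution with a sequence $(\tL_n)_{n\ge0}$ of operators on $L^\infty(0,T)$. Its symbol is
\[
\sum_{n\ge0}z^n\tL_n=\frac\tau J\big(\mathrm{Id}+\widehat K(z)\big).
\]
The $n$th coefficient of $\widehat K$ is compact and has a kernel bounded by $C\jb n^{-a}$. A null vector at $z\neq0$ is a solution of Floquet type, and $\widehat K(0)$ is a Volterra operator. By the Fredholm alternative the symbol is invertible for all $|z|\le1$.

We use the following form of Wiener's lemma \cite{BP}, \cite[Appendix A]{gouezel}. If a function on the unit circle with values in a unital Banach algebra is invertible at each point and has Fourier coefficients $O(|n|^{-a})$ with $a>1$, then the coefficients of its inverse are also $O(|n|^{-a})$. Here the inverse is analytic in the disc, so it has no negative coefficients. Finally,
\[
(\mathrm{Id}+\widehat K)^{-1}=\mathrm{Id}-(\mathrm{Id}+\widehat K)^{-1}\widehat K .
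\]
The $n$th coefficient of the last product maps $L^1$ to $L^\infty$ with norm $O(\jb n^{-a})$, so its kernel has the same bound. The coefficient $n=0$ is again a Volterra operator.
\end{proof}

From now on the rhythm is linearly stable. Define the periodic function
\[
\zeta=(\tL^{-1})^*I_o' .
\]
It is continuous, because it solves $\tL^*\zeta=I_o'$. The next lemma shows that $\zeta$ is the response of the phase to a change of mass. We shall see in Section \ref{sD} that $K_h^*\zeta$ is the function $Z_h$ of \eqref{adj}, and we already use this name.

\begin{lemma}[Phase equation]\label{l3}
There are $\delta,C>0$, independent of $t_1$, with the following property. Suppose that $|u|+|p|\le\delta$ on $[0,t_1]$, and put $m=|\eta|+|p|$. Then for $t\le t_1$,
\begin{gather}
|u|\le C(m+k*m),\label{ubound}\\
\theta(t)-t=\int_0^t\big[\zeta(\theta)\eta+Z_h(\theta)p\big]ds+O\Big(\int_0^t\big[\jb{t-s}^{1-a}m+m^2\big]ds\Big).\label{phase}
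\end{gather}
\end{lemma}

\begin{proof}
Work in the variable $\theta$, with $d=|u|+|p|$. By \eqref{mass} and Lemmas \ref{l1} and \ref{l2},
\[
u=\tL^{-1}(\eta+K_hp)+O(k*d^2).
\]
Hence $d\le C(m+k*m)+C\delta\,k*d$. Since $k*k\le Ck$, iteration gives \eqref{ubound} for small $\delta$. In particular $\int_0^\theta d^2\le C\int_0^\theta m^2$, by Young's inequality.

Next, $\theta-t=-\int_0^\theta w=\int_0^\theta I_o'u+O(\int_0^\theta u^2)$. For bounded $f$ vanishing at negative times, the bound on $\mathcal R$ gives
\[
\int_0^\theta I_o'\,\tL^{-1}f=\int_0^\theta f(\sigma)\big[\zeta(\sigma)+O(\jb{\theta-\sigma}^{1-a})\big]d\sigma .
\]
Likewise $\int_0^\theta\zeta K_hp=\int_0^\theta p(\sigma)[Z_h(\sigma)+O(\jb{\theta-\sigma}^{1-a})]\,d\sigma$. Convolution with $k$ preserves the bound $\jb\cdot^{1-a}$. This proves \eqref{phase} in the variable $\theta$. Returning to real time costs $O(\int m|u|)=O(\int m^2)$, because $d\theta=(1+O(|u|))\,dt$.
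\end{proof}

\section{The Adjoint Equation}\label{sD}

Let $f$ be continuous and periodic. By \eqref{Q},
\begin{equation}\label{Qstar}
(Q^*f)'=I_o'\,\cL^*f,\qquad \tL^*f=\cL^*f-I_o'\,Q^*f .
\end{equation}
For $f=\zeta$, the periodic function $1+Q^*\zeta$ therefore solves $y'=I_o'^2y$, and so it vanishes. Hence
\begin{equation}\label{zeta}
Q^*\zeta=-1,\qquad\cL^*\zeta=0 .
\end{equation}
Conversely, if $\cL^*f=0$, then $Q^*f$ is constant by \eqref{Qstar}, and $f=-(Q^*f)\,\zeta$.

For $x\geq0$ define
\[
V(\theta,r,x)=\int_0^x\zeta(\theta+y)G(\theta,r,y)\,dy,\qquad W(\theta,r)=V(\theta,r,\infty),
\]
and set $V=0$ for $x<0$. Differentiation along characteristics gives
\begin{equation}\label{V}
(\partial_\theta+\partial_r-\partial_x)V=S_oV-\zeta(\theta),\qquad(\partial_\theta+\partial_r)W=S_oW-\zeta(\theta).
\end{equation}
Also $|W|\le C\jb r$, and Fubini's theorem gives $K_h^*\zeta=\int W\,\partial_hS\,q_o\,dr$. Now put
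\[
Z_I(t)=\frac\tau JW(t,0),\qquad Z_q(t,r)=-W(t,r)-\int_0^t\zeta .
\]
Then $W=Z_q(t,0)-Z_q+(J/\tau)Z_I$, and the first equation of \eqref{adj} follows from \eqref{V}. Differentiating $W(s,0)=\int_s^\infty\zeta(t)F_o(t,s)\,dt$ gives
\begin{equation}\label{Lstar}
\cL^*\zeta=Z_I/\tau-Z_I'-K_h^*\zeta .
\end{equation}
So the second equation of \eqref{adj} is equivalent to $\cL^*\zeta=0$, which holds.

For uniqueness, take any solution of \eqref{adj} in the class of Theorem \ref{t1}, and set $f=-(Z_q(\cdot,0)+JZ_I/\tau)'$. Then $(\partial_t+\partial_r)W=S_oW-f$, so $f$ is periodic. Since $|W|\le C\jb r$ and $\alpha>1$, the product $WG$ tends to zero along characteristics. Hence $W$ is given by the formula above with $f$ in place of $\zeta$. The computation \eqref{Lstar} gives $\cL^*f=0$, so $f$ is a multiple of $\zeta$. The next section shows that \eqref{norm} fixes the multiple, which proves Theorem \ref{t1}(a).

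The drift of $Z_q$ is $\gamma=\overline\zeta$. Since $\int_{-\infty}^tF_o(t,s)A_o(s)\,ds=1$, we have $\overline{W(\cdot,0)A_o}=\overline\zeta$. This is the first formula in Theorem \ref{t1}(b).

For the second formula, let $\cM[u]$ denote \eqref{mass} with $p=0$ and with $w$ given by \eqref{w}. It acts on continuous $T$-periodic functions, and its derivative at $0$ is the invertible operator $\tL$. In terms of the reference function $I_o$, the product $J\cM$ does not involve $J$. So the conservation law for a coupling $J'$ is $\cM[u]=J'/J$. The inverse function theorem gives the solution $u=(J'/J-1)\tL^{-1}1+o(J'-J)$. Its period in real time is
\[
\int_0^T(1+w)=T\big(1-\overline\zeta\,(J'/J-1)\big)+o(J'-J).
\]
Thus $\gamma=(J/\omega)\,\partial\omega/\partial J$, once we know that this solution is a rhythm.

To check this, write its equation in real time as $\tau I+\int_{-\infty}^t(F-\tau\partial_sF)I\,ds=J'$. The integral is $C^1$ in $t$, hence so is $I$. Put $A=(I+\tau I')/J'$. Then $\int FA\,ds=1$, and differentiation gives $A=\int SFA\,ds$. So $q=A(t-r)F(t,t-r)$ solves \eqref{rde}. It is smooth by iteration of the last identity. By Lemma \ref{l1}(iii) with $\Phi=S(h(t),\cdot)$, the activity is uniformly close to $A_o(\theta)$, hence positive.

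\section{Normalization Condition}\label{sE}

With $s=v-r$ we have
\[
\partial_vq_o(v,r)=F_o(v,s)\Big[A_o'(s)-A_o(s)\int_s^v\partial_hS(h_o(v'),v'-s)\,h_o'(v')\,dv'\Big].
\]
In \eqref{Q}, integrate the term $\partial_sF_o$ by parts and use $JA_o'=I_o'+\tau I_o''$. Exchange the integrals in the term $K_h$. The result is
\[
Q(t,v)=\int_0^\infty G(v,r,t-v)\,\partial_vq_o(v,r)\,dr-\frac\tau JF_o(t,v)I_o'(v).
\]
Multiply by $-\zeta(t)$ and integrate over $t>v$. By \eqref{zeta},
\[
1=-\lim_{R\to\infty}\int_0^RW\,\partial_vq_o\,dr+Z_II_o' ,
\]
provided that the ages $r>R$ contribute a vanishing amount. This is clear in class (E). In class (P), use $\partial_vq_o=-\partial_rq_o-S_oq_o$ to write
\[
\int_R^\infty G\,\partial_vq_o\,dr=(Gq_o)\big|_{r=R}+\int_R^\infty(\partial_rG-S_oG)\,q_o\,dr .
\]
By \eqref{tail} and \eqref{G}, the absolute value of this expression has integral $O(R^{1-\alpha})$ over $t>v$. Finally $Z_q+W$ does not depend on $r$, and $\int\partial_vq_o\,dr=0$. This proves \eqref{norm}.

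\section{Phase Resetting and Phase Drift}\label{sF}

Consider the mean-field equation with $p=\varepsilon e^{-t/\tau}$. It has a unique solution as long as $h$ stays in the neighborhood where (E) or (P) holds, by the usual contraction argument along characteristics. The difference $\nu_t-q(t,\cdot)$ solves the transport equation with zero boundary value. Therefore
\begin{equation}\label{etadet}
\eta(t)=\int_0^\infty\frac{F(t,-r)}{F(0,-r)}\big[q_o(0,r)-q(0,r)\big]dr .
\end{equation}
In particular $|\eta|\le\|q_o(0,\cdot)-q(0,\cdot)\|_{L^1}$. For small data, \eqref{ubound} and the continuity of $u$ show that the hypothesis of Lemma \ref{l3} holds for all times.

In the setting of Theorem \ref{t1}(c), $\nu_t=q(t,\cdot)$. In the setting of Theorem \ref{t2}, $\|\nu_t-q(t,\cdot)\|_{L^1}\to0$ by \eqref{Lam} and dominated convergence. In both cases $m\to0$, so $u\to0$ and $\theta'\to1$. Lemma \ref{l1}(iii), with $\Phi=S(h(t),\cdot)$, gives $A(t)-A_o(\theta(t))\to0$. Hence $q(t,r)-q_o(\theta(t),r)\to0$ locally uniformly in $r$. Both densities have unit mass and the family $q_o$ is tight, so the convergence holds in $L^1$.

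If $m$ is integrable, then so is $u$ by \eqref{ubound}, and $\theta(t)-t$ converges.

\paragraph{Proof of Theorem \ref{t1}(c).} Here $\eta=0$, so $m$ is integrable and $|\theta(t)-t|\le C|\varepsilon|$. The function $Z_h=K_h^*\zeta$ is Lipschitz, since $|\partial_vK_h(t,v)|\le Ck(t-v)$. Letting $t\to\infty$ in \eqref{phase} gives
\[
\lim_{t\to\infty}(\theta(t)-t)=\varepsilon\int_0^\infty e^{-s/\tau}Z_h(s)\,ds+O(\varepsilon^2).
\]
The integral equals $Z_I(0)$ by \eqref{adj}.\qed

\paragraph{Proof of Theorem \ref{t2}.} It remains to find the phase when the initial mean age is finite. Write \eqref{etadet} as $\eta_1-\eta_2$, the contributions of $q_o(0,\cdot)$ and of $q(0,\cdot)$. By \eqref{Lam}, $\eta_1=O(\jb t^{1-a})$, while $\eta_2$ is integrable and $O(\jb t^{-1})$. If $\alpha>2$, choose $a>2$. Then $m$ is integrable and the phase converges.

If $\alpha\le2$, choose $(1+\alpha)/2<a<\alpha$ with $a\neq3/2$. Then $m$ and $u$ are $O(\jb t^{1-a})$. For $\sigma<0$, \eqref{Lam} gives
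\[
|\Lambda-\Lambda_o|\le C\int_0^\infty\jb v^{1-a}\jb{v-\sigma}^{-1}dv\le C\jb\sigma^{1-a}.
\]
Combining this with \eqref{tail}, we obtain for $\theta\ge1$
\[
\eta_1=\int_{-\infty}^0F(\theta,\sigma)A_o(\sigma)\,d\sigma=\frac\kappa{\alpha-1}\,\theta^{1-\alpha}+O(\theta^{2-2a}).
\]
The function $\zeta-\gamma$ has a bounded primitive, and $\eta_2$ and $p$ are integrable. So \eqref{phase} yields
\[
\theta(t)-t=\frac{\gamma\kappa}{\alpha-1}\int_1^{\theta(t)}\sigma^{1-\alpha}d\sigma+O(1+t^{3-2a}).
\]
Since $3-2a<2-\alpha$ and $\theta(t)/t\to1$, the theorem follows.\qed

\section{Finite-Size Fluctuations}\label{sG}

We now work in class (P) with the network of Theorem \ref{t3}. Let $r_i(t)$ be the age of neuron $i$, let $n_i(t)$ be its spike count, and let $\mu_t$ be the empirical distribution of the ages. Put
\[
e_t=\nu_t-\mu_t,\qquad \xi(dv,dr)=\frac1N\sum_i\delta_{r_i(v-)}(dr)\big[dn_i(v)-S(h(v),r_i(v))\,dv\big].
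\]
Then $\eta(t)=(e_t,1)$. A spike adds the same atom at age zero to $\nu$ and to $\mu$, and removes an atom from $\mu$ only. So, path by path, for bounded test functions that are Lipschitz in time and $C^1$ in age,
\begin{equation}\label{ito}
d(e_v,\Phi)=\big(e_v,(\partial_v+\partial_r-S(h(v),\cdot))\Phi\big)dv+\int\Phi(v,r)\,\xi(dv,dr).
\end{equation}

If $\alpha<2$, set $b=(\alpha-1)/2$ and choose $1+b<a<\alpha$. If $\alpha\ge2$, choose $0<b<1/2$ with $(1-\beta)(1-b)<1/2$, and choose $3/2<a<2$. In both cases $b<1/2$, $2b\le\alpha-1$ and $b<a-1$. Define
\[
\varpi(r)=\jb{\min(r,N)}^b,\qquad\|\Phi\|=\sup_r\frac{|\Phi(r)|+\jb r|\Phi'(r)|}{\varpi(r)},\qquad\epsilon_N=N^{-1/2}\log^3N ,
\]
and let $\|\cdot\|_*$ be the dual norm. Let $t_*$ be the first time at which $\|e_t\|_*+|u(t)|\ge\epsilon_N\log N$, or $N$ if this does not happen earlier.

\begin{lemma}\label{l4}
For large $N$ and $t<t_*$ we have $\mu_t([r,\infty))\le C\varpi(r)^{-2}$ for all $r$. With probability tending to one, $t_*=N$ and
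\[
\sup_{t\le N}\big(\|e_t\|_*+|u(t)|+\|\mu_t-q_o(\theta(t),\cdot)\|_*\big)\le C\epsilon_N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounds before $t_*$.} The jumps of $\|e_t\|_*$ and of $u$ are $O(N^{-1/2})$. So if $t_*>0$, both are $O(\epsilon_N\log N)$ on $[0,t_*]$. By Lemma \ref{l1}(iii), so is $\|\mu_t-q_o(\theta(t),\cdot)\|_*$. Test against a smooth function that rises from $0$ to $1$ on $[r/2,r]$, where $r\geq1$. Its norm is $O(1/\varpi(r))$, which gives
\begin{equation}\label{mutail}
\mu_t([r,\infty))\le C\jb r^{1-\alpha}+\frac{C\epsilon_N\log N}{\varpi(r)}\le\frac C{\varpi(r)^2}.
\end{equation}
By \eqref{Lam}, $|\Lambda-\Lambda_o|\le C\epsilon_N\log^2N\to0$. Hence, for $s\le v\le t\le t_*$,
\begin{equation}\label{sharp}
\frac{F(t,s)}{F(v,s)}\le C\Big(\frac{\jb{v-s}}{\jb{t-s}}\Big)^\alpha .
\end{equation}

\emph{Step 2: a good event.} Label the noise by the time $s=v-r$ of the previous spike, and call it $\tilde\xi(dv,ds)$. Put $\lambda=\log^2N$ and $j_0=\max(1,3/(\alpha-1))$. With probability tending to one, the following three statements hold.
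\begin{itemize}
\item[(1)] $|\tilde\xi((j,v]\times\mathbb R)|\le\lambda N^{-1/2}$ for all integers $0\le j<N$ and all $v\in[j,j+1]$.
\item[(2)] $|\tilde\xi((v,t]\times(-\infty,s])|\le C\lambda\big(N^{-1/2}\mu_v([v-s,\infty))^{1/2}+N^{-1}\big)$ whenever $\max(s,0)\le v\le t\le N$.
\item[(3)] $|e_0([r,\infty))|\le C\lambda N^{-1/2}/\varpi(r)$ for all $r$, and no initial age exceeds $N^{j_0}$.
\end{itemize}
To see this, recall that a counting process with continuous compensator is a unit Poisson process $\Pi$ evaluated at that compensator. Bernstein's maximal inequality for $\Pi$ gives (1), because $S$ is bounded. It also shows that no cell of the grid $N^{-1}\mathbb Z\cap[0,N]$ contains more than $\lambda$ spikes.

For (2), fix a grid time and an integer $1\le n\le N$. Count the first subsequent spike of each of the $n$ neurons that are oldest at that time. This process has at most $n$ jumps, so its compensator does not exceed the $(n+1)$th arrival time of $\Pi$. That time is at most $2n+\lambda$, and $\sup_{y\le2n+\lambda}|\Pi(y)-y|\le\lambda\sqrt n$, except with probability $O(e^{-c\lambda})$. Take a union bound over the $O(N^3)$ choices. For general $v$, round up to the grid, at a cost $C\lambda/N$. At the grid time, the neurons whose last spike is no later than $s$ are the $n$ oldest, for some $n\le N\mu_v([v-s,\infty))$. This proves (2).

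For (3), apply Bernstein's inequality at the quantiles of order $j/N$ of $q_o(0,\cdot)$. It gives the bound $C\lambda(N^{-1/2}\jb r^{(1-\alpha)/2}+N^{-1})$, which is stronger than the one stated. The probability that some age exceeds $N^{j_0}$ is $O(N^{-2})$.

\emph{Step 3: a pathwise estimate.} Work on the good event. Fix $t\le t_*$ and $\|\Phi\|\le1$, and put
\[
P(v,s)=\Phi(t-s)\exp\Big(-\int_v^tS(h(v'),v'-s)\,dv'\Big).
\]
This function depends on the future of the path, but \eqref{ito} is a pathwise identity, and it gives
\[
(e_t,\Phi)=\int P(0,-r)\,e_0(dr)+\iint P\,d\tilde\xi .
\]
With $r=v-s$, the bounds (P) and \eqref{sharp} imply
\begin{equation}\label{Pb}
|P|+\jb r\big(|\partial_vP|+|\partial_sP|\big)+\jb r^2|\partial_v\partial_sP|\le C\varpi(r)\Big(\frac{\jb r}{\jb{t-s}}\Big)^{\alpha-b}.
\end{equation}
Integrate the initial term by parts. By (3), the ages below $N^{j_0}$ contribute $O(\lambda N^{-1/2}\log N)$. The larger ages contribute at most $C\varpi(N)\int_{N^{j_0}}^\infty r^{-\alpha}dr=O(N^{-2})$. For $t=0$ this already shows that $t_*>0$.

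Next put $\Xi(v,s)=\tilde\xi((v,t]\times(-\infty,s])$ and $s_+=\max(s,0)$. Two integrations by parts give
\[
\iint P\,d\tilde\xi=\int_0^tP(v,v)\,\tilde\xi(dv\times\mathbb R)-\int_{-\infty}^t(\partial_sP\;\Xi)(s_+,s)\,ds-\int_{-\infty}^t\int_{s_+}^t\partial_v\partial_sP\;\Xi\,dv\,ds .
\]
The function $P(v,v)$ and its derivative are $O(\jb{t-v}^{b-\alpha})$, and $\alpha-b>1$. Summing (1) over unit intervals bounds the first term by $C\lambda N^{-1/2}$. By (2) and \eqref{mutail}, $|\Xi|\le C\lambda N^{-1/2}/\varpi(v-s)$, and $\Xi=0$ for $s<-N^{j_0}$. By \eqref{Pb}, the other two terms are together at most
\[
C\lambda N^{-1/2}\Big(\int_0^t\jb{t-s}^{b-\alpha}ds+\int_0^{N^{j_0}}\frac{dr}{\jb r}+\int_{-N^{j_0}}^t\frac{ds}{\jb{t-s}}\Big)\le C\epsilon_N .
\]
Thus $\|e_t\|_*\le C\epsilon_N$ on $[0,t_*]$. Since $|\eta|\le\|e_t\|_*$, \eqref{ubound} gives $|u|\le C\epsilon_N$. By right continuity this forces $t_*=N$ for large $N$. Lemma \ref{l1}(iii) gives the remaining bound.
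\end{proof}

\section{Limit Law of the Phase}\label{sH}

Lemma \ref{l4} contains the first claim of Theorem \ref{t3}. We prove the second in four steps. Times range over $[0,x_0L]$, for a fixed $x_0$.

\paragraph{Reduction to a stochastic integral.} By \eqref{G},
\begin{equation}\label{Vb}
|\partial_r^jV|\le C\min(\jb r,x)\jb r^{-j}\quad(j\le2).
\end{equation}
By \eqref{V}, $\partial_\theta V=-\partial_rV+\zeta(\theta+x)G(\theta,r,x)+S_oV-\zeta(\theta)$. Hence
\[
\|\partial_\theta V\|\le C,\qquad\|(S(h,\cdot)-S_o(\theta,\cdot))V\|\le C|h-h_o(\theta)| .
\]
Apply \eqref{ito} to $\Phi(v,r)=V(\theta(v),r,t-v)$, which vanishes at $v=t$. By \eqref{V},
\[
(\partial_v+\partial_r-S(h,\cdot))\Phi=-\zeta(\theta)+(\theta'-1)\partial_\theta V-(S(h,\cdot)-S_o)V .
\]
On the event of Lemma \ref{l4}, the last two terms have norm $O(\epsilon_N)$, so their pairing with $e_v$ is $O(\epsilon_N^2)$. Therefore $\int_0^t\zeta(\theta)\eta\,dv=X(t)+O(L\epsilon_N^2)$, where
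\[
X(t)=\big(e_0,V(0,\cdot,t)\big)+\int_0^t\!\!\int V(\theta(v),r,t-v)\,\xi(dv,dr).
\]
The integrand is now predictable. By \eqref{phase}, uniformly in $t$,
\[
\theta(t)-t-\int_0^tZ_h(\theta)p\,dv=X(t)+O\big(L\epsilon_N^2+\epsilon_NL^{2-a}\big).
\]
The error is $o(\sqrt{\Sigma_L/N})$. For its first part this follows from $L\le N^{1-\beta}$ and $\Sigma_L\ge L$. For its second part it follows from $2-a<H$ and $L\ge N^\beta$. It remains to study $X$.

\paragraph{Martingale limit.} For fixed $t$, the variable $X(t)$ is the final value of a martingale: first reveal the initial ages one at a time, then run the network. Its jumps are $O(L/N)=o(\sqrt{\Sigma_L/N})$. The martingale central limit theorem \cite[Chapter VIII]{JS} says that if the jumps tend uniformly to zero and the final predictable covariations converge in probability to constants, then the final values converge to the centered Gaussian law with that covariance.

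For $t_1\le t_2$, the covariation multiplied by $N$ is
\begin{equation}\label{bracket}
\operatorname{Cov}_{q_o(0,\cdot)}\big(V(0,\cdot,t_1),V(0,\cdot,t_2)\big)+\int_0^{t_1}\big(\mu_v,S(h(v),\cdot)V_1V_2\big)dv ,
\end{equation}
where $V_i=V(\theta(v),\cdot,t_i-v)$. By \eqref{Vb}, $\|SV_1V_2\|\le CL^{1-b}$. By Lemma \ref{l4}, we may replace $\mu_v$ by $q_o(\theta(v),\cdot)$ and $S$ by $S_o$ at a total cost $O(\epsilon_NL^{2-b})$. This cost is $o(\Sigma_L)$. Indeed, for $\alpha<2$ the ratio is $\epsilon_NL^b$, and for $\alpha\geq2$ it is at most $\epsilon_NL^{1-b}$; both tend to zero. The integrand in \eqref{bracket} thus becomes $\Gamma(\theta(v),t_1-v,t_2-v)$, with
\[
\Gamma(\theta,y_1,y_2)=\int_0^\infty S_o(\theta,r)\,V(\theta,r,y_1)V(\theta,r,y_2)\,q_o(\theta,r)\,dr .
\]
Since $\theta'\to1$ uniformly, periodic functions of $\theta(v)$ may be replaced by their means in the limits below.

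\paragraph{The covariance.} If $\alpha>2$, then $\Gamma$ is bounded and tends to $\int S_oW^2q_o\,dr$ as $y_1,y_2\to\infty$. The initial term is at most $C\int\min(\jb r,L)^2\jb r^{-\alpha}dr=o(L)$. So \eqref{bracket} equals $Dt_1+o(L)$, as required.

For $\alpha\le2$ we use two expansions, valid uniformly for $r\geq1$:
\begin{gather*}
V(\theta,r,y)=\gamma\,U(r,y)+O(1),\qquad U(r,y)=\int_0^y\Big(\frac r{r+z}\Big)^\alpha dz,\\
S_oq_o(\theta,r)=s_\infty(h_o(\theta))\,(A_o\ell)(\theta-r)\,r^{-\alpha-1}+O(r^{-\alpha-2}).
\end{gather*}
The first follows from \eqref{G}, because $\zeta-\gamma$ has a bounded primitive. The second follows from \eqref{tail}. Recall that $A_o\ell$ has mean $\kappa$ and that $s_\infty(h_o)$ has mean $\alpha$.

If $\alpha=2$, then $U=ry/(r+y)$. So $\Gamma(\theta,Ly_1,Ly_2)/\log L$ is bounded and tends to $\gamma^2\kappa\,s_\infty(h_o(\theta))$, locally uniformly for $y_1,y_2>0$. The initial term is $O(L)$. Hence \eqref{bracket} equals $2\gamma^2\kappa\,t_1\log L+o(L\log L)$.

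If $\alpha<2$, put $t_i=Lx_i$ and rescale $r$ and $v$ by $L$. The function $U$ is homogeneous of degree one, and \eqref{Vb} controls the integrals near $r=0$ and $r=\infty$. The product of the means in the initial covariance is $O(L^{4-2\alpha})=o(L^{3-\alpha})$. So \eqref{bracket}, divided by $L^{3-\alpha}$, tends to $\gamma^2\kappa$ times
\begin{equation}\label{cov}
\int_0^\infty\frac{U(r,x_1)U(r,x_2)}{r^{\alpha}}\,dr+\alpha\int_0^{x_1}\!\!\int_0^\infty\frac{U(r,x_1-v)U(r,x_2-v)}{r^{\alpha+1}}\,dr\,dv .
\end{equation}
With $s=v-r$ we have $U(r,x-v)=(v-s)^\alpha\int_v^x(z-s)^{-\alpha}dz$. Thus \eqref{cov} is an integral over $(z_1,z_2)\in[0,x_1]\times[0,x_2]$. For $z_1<z_2$ its integrand is
\begin{equation}\label{key}
\int_{-\infty}^{z_1}\frac{(-s)_+^\alpha+\int_{s_+}^{z_1}\alpha(v-s)^{\alpha-1}dv}{(z_1-s)^\alpha(z_2-s)^\alpha}\,ds=\int_{-\infty}^{z_1}\frac{ds}{(z_2-s)^\alpha}=\frac{(z_2-z_1)^{1-\alpha}}{\alpha-1},
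\end{equation}
and it is symmetric in $z_1,z_2$. Integration gives the limit
\[
\tfrac12D\big(x_1^{3-\alpha}+x_2^{3-\alpha}-|x_1-x_2|^{3-\alpha}\big).
\]
This is the covariance of $\sqrt D\,\mathsf B_H$.

\paragraph{Tightness for $\alpha<2$.} Stop $\xi$ at $t_*$, which changes $X$ only on an event of vanishing probability. The resulting process is continuous in $t$. For $t_1<t_2$ and $v\le t_2$,
\[
|V_2-V_1|\le C\int_{\max(t_1,v)}^{t_2}\Big(\frac{\jb r}{\jb{r+z-v}}\Big)^\alpha dz .
\]
The right-hand side changes by a bounded factor when $\jb r$ doubles. Before $t_*$, Lemma \ref{l4} gives $\mu_v([r,\infty))\le C\jb r^{1-\alpha}$ for $r\le N$. A dyadic decomposition therefore lets us replace $\mu_v$ by $C\jb r^{-\alpha}dr$ on these ages, when we bound the variance of $X(t_2)-X(t_1)$. The ages above $N$ contribute at most $CLN^{-\alpha}(t_2-t_1)^2$ to $N$ times that variance. Repeating the computation \eqref{key}, with $\jb r$ in place of $r$, gives
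\[
N\,\mathbb E\big(X(t_2)-X(t_1)\big)^2\le C\iint_{[t_1,t_2]^2}|z_1-z_2|^{1-\alpha}dz_1dz_2+\frac{CL(t_2-t_1)^2}{N^\alpha}\le C(t_2-t_1)^{3-\alpha}.
\]
Since $3-\alpha>1$, Kolmogorov's criterion gives tightness. This completes the proof of Theorem \ref{t3}.\qed

\section{Construction of Examples}\label{sI}

\paragraph{Proof of Theorem \ref{t4}(a).} The rate $S_R$ is of class (P), with $s_\infty=\alpha$ and with constants that grow at most polynomially in $R$. For inputs near $h_o$, its survival function at age $\rho$ is at most
\[
Ce^{-c\min(\rho,R)}\min\big(1,(2R/\rho)^\alpha\big),
\]
with $c$ and $C$ independent of $R$. The integrands of $\cM$ and of its analogue $\cM_R$ coincide where $\rho<R$. Where $\rho\ge R$, both integrands are $O(R^Ce^{-cR}\jb{\theta-\sigma}^{-a'})$, and their derivatives satisfy \eqref{integrand} with an extra factor $R^Ce^{-cR}$. Hence $\cM_R\to\cM$ in $C^1$ on a fixed ball of continuous periodic functions.

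Since $\tL$ is invertible, the equation $\cM_R[u]=1$ has a solution $u_R\to0$. As in Section \ref{sD}, it defines a rhythm. Its period $T_R$ tends to $T$. Lemma \ref{l1}(iii), with the same splitting at age $R$, shows that its activity converges uniformly after rescaling the period to $T$. So its synaptic current converges in $C^1$.

Form the kernels $K$ and $Q$ at the new rhythm, and rescale the period to $T$. The same splitting bounds them by $Ck$, uniformly in $R$. By dominated convergence they tend locally uniformly to the original kernels. The symbols in the proof of Lemma \ref{l2} therefore converge in norm, uniformly on $|z|\le1$, and they are invertible for large $R$. By Lemma \ref{l2} the new rhythm is linearly stable. Finally, the solution of $\tL^*\zeta=I_o'$ converges uniformly. Hence so do $\gamma=\overline\zeta$ and $Z_I(s)=(\tau/J)\int_s^\infty\zeta(t)F_o(t,s)\,dt$.\qed

\paragraph{Proof of Theorem \ref{t4}(b).} Take $I_{ext}=0$ and
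\[
S(h,r)=f(h)+\varphi(r),\qquad\varphi(r)=\frac r{1+r},
\]
with $f$ smooth, bounded, positive and increasing. Put $x=\int\varphi q\,dr$. Since $\varphi'=(1-\varphi)^2$ and $\varphi(0)=0$, solutions of unit mass satisfy the closed system
\begin{equation}\label{planar}
x'=1-(2+f(I))x,\qquad\tau I'=-I+J(f(I)+x).
\end{equation}
We choose $f(4/3)=1$ and $f'(4/3)=11/10$. For $J=1$ the point $(x,I)=(1/3,4/3)$ is an equilibrium. For $\tau=1/30$ its Jacobian has trace $0$ and determinant $2$. The equilibrium solves $I=J(f+1/(2+f))$, so it moves with $dI/dJ=60$ at $J=1$.

The trace vanishes on the curve $\tau=\tau_H(J)=(Jf'-1)/(2+f)$, where $f$ and $f'$ are evaluated at the equilibrium. Since $dI/dJ\neq0$, we can choose $f''(4/3)$ so that $\tau_H'(1)=0$. On this curve the squared frequency is
\[
\omega_H^2=1-(2+f)^2+\frac1{\tau_H(2+f)} .
\]
Because $df/dJ\neq0$ and $\tau_H'(1)=0$, we have $\omega_H'(1)\ne0$.

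The derivative $f'''(4/3)$ enters the vector field at third order, along the same vector as $f'$ does at first order. By the standard formula \cite[Chapter 3]{kuz}, the first Lyapunov coefficient is then affine in $f'''$. Its slope is a positive multiple of the derivative of the trace with respect to $f'$, which is $J/\tau\ne0$. Choose $f'''(4/3)$ so that the coefficient is negative. The Hopf bifurcation is then supercritical, and \eqref{planar} has a hyperbolic attracting cycle for $\tau$ slightly below $\tau_H(J)$. Its frequency is a smooth function of $(J,\tau)$ up to the Hopf curve, where it equals $\omega_H$ \cite[Chapter VIII]{GS}. The curve is parallel to the $J$ axis at $J=1$. Hence $\partial\omega/\partial J\neq0$ for $J=1$ and $\tau$ slightly below $1/30$.

Drive \eqref{rde} with the periodic input given by this cycle. Since $S$ is bounded below, the period map is a strict $L^1$ contraction on probability densities, so there is a unique periodic density. Its moment $\int\varphi q\,dr$ solves the first equation of \eqref{planar}, so it equals $x$. We thus obtain a rhythm of class (E).

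Finally, let $y$ solve \eqref{lin} and have one of the two forms in the definition of stability. Then $y$ is $C^1$. The corresponding variation of $A(t-r)F(t,t-r)$ solves the linearization of \eqref{rde} and has zero mass. Its $\varphi$-moment and $y$ therefore solve the variational equation of \eqref{planar}, with at most linear growth as $t\to-\infty$. Since the cycle is hyperbolic and attracting, $y$ is a multiple of $I_o'$. So the rhythm is linearly stable, and $\gamma\ne0$ by Theorem \ref{t1}(b). The last claim of Theorem \ref{t4} follows from part (a).\qed

\begin{thebibliography}{99}
\bibitem{BGP} L. Bertini, G. Giacomin and C. Poquet. Synchronization and random long time dynamics for mean-field plane rotators. \emph{Probab. Theory Related Fields}, 160:593--653, 2014.
\bibitem{BP} S. Bochner and R. S. Phillips. Absolutely convergent Fourier expansions for non-commutative normed rings. \emph{Ann. of Math.}, 43:409--418, 1942.
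\bibitem{chev} J. Chevallier. Mean-field limit of generalized Hawkes processes. \emph{Stochastic Process. Appl.}, 127:3870--3912, 2017.
\bibitem{CL} C. Chicone and W. Liu. Asymptotic phase revisited. \emph{J. Differential Equations}, 204:227--246, 2004.
\bibitem{DPG} G. Dumont, A. P\'erez-Cervera and B. Gutkin. Adjoint method for macroscopic phase-resetting curves of generic spiking neural networks. arXiv:2102.09409, 2021. See also \emph{PLoS Comput. Biol.}, 18:e1010363, 2022.
\bibitem{gerstner} W. Gerstner. Population dynamics of spiking neurons: fast transients, asynchronous states, and locking. \emph{Neural Comput.}, 12:43--89, 2000.
\bibitem{GS} M. Golubitsky and D. G. Schaeffer. \emph{Singularities and Groups in Bifurcation Theory, Volume I}. Springer, 1985.
\bibitem{gouezel} S. Gou\"ezel. Berry--Esseen theorem and local limit theorem for non uniformly expanding maps. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 41:997--1024, 2005.
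\bibitem{guck} J. Guckenheimer. Isochrons and phaseless sets. \emph{J. Math. Biol.}, 1:259--273, 1975.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem{JR} T. Jaisson and M. Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. \emph{Ann. Appl. Probab.}, 26:2860--2882, 2016.
\bibitem{kuz} Yu. A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}. Springer, third edition, 2004.
\bibitem{LT} S. B. Lowen and M. C. Teich. \emph{Fractal-Based Point Processes}. Wiley, 2005.
\bibitem{LP} E. Lu\c con and C. Poquet. Periodicity and longtime diffusion for mean field systems in $\mathbb R^d$. arXiv:2107.02473, 2021.
\bibitem{MRRS} T. Mikosch, S. Resnick, H. Rootz\'en and A. Stegeman. Is network traffic approximated by stable L\'evy motion or fractional Brownian motion? \emph{Ann. Appl. Probab.}, 12:23--68, 2002.
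\bibitem{PBI} A. Pikovsky, F. Bagnoli and S. Iubini. Coherence properties of collective modes in ensembles of oscillators. arXiv:2601.05963, 2026.
\bibitem{SLS} V. Schmutz, E. L\"ocherbach and T. Schwalger. On a finite-size neuronal population equation. \emph{SIAM J. Appl. Dyn. Syst.}, 22:996--1029, 2023.
\bibitem{SDG} T. Schwalger, M. Deger and W. Gerstner. Towards a theory of cortical columns: from spiking neurons to interacting neural populations of finite size. \emph{PLoS Comput. Biol.}, 13:e1005507, 2017.
\bibitem{TWS} M. S. Taqqu, W. Willinger and R. Sherman. Proof of a fundamental result in self-similar traffic modeling. \emph{Comput. Commun. Rev.}, 27:5--23, 1997.
\bibitem{tsubo} Y. Tsubo, Y. Isomura and T. Fukai. Power-law inter-spike interval distributions infer a conditional maximization of entropy in cortical neurons. \emph{PLoS Comput. Biol.}, 8:e1002461, 2012.
\bibitem{winfree} A. T. Winfree. \emph{The Geometry of Biological Time}. Springer, 1980.
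\end{thebibliography}

\end{document}
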